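# Recovering Payoffs and Information Costs from Choice Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can learn at a cost before choosing. An analyst sees how often she picks each action from each menu, but sees no payoffs, prices, characteristics, or states. Suppose the actions' payoffs are dense in an open connected subset of an $n$-dimensional space of bounded random variables that contains the constants, with $n\ge2$. Suppose also that information has a positive marginal cost and that the agent is *responsive*: every fair bet is worth learning about. I show that every responsive model of dimension at most $n$ that fits the frequencies, and does not make all actions identical, agrees with the true one. It has the same payoffs up to an affine map, the same welfare up to origin and unit, and the same spending on information in that unit. If there are $n$ states, payoffs are dense in the whole space, and noisy signals are feasible in both models, then a rival with at most $n$ states also has the same prior and, up to scale, the same cost function. No functional form for costs is assumed.

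## 1. Introduction

A model of rational inattention has four ingredients: a state space, a prior, the payoffs of actions, and a cost of information. Methods for measuring the last usually take much of the first three as known. Lipnowski and Ravid (2022) show why this matters. When payoffs are unknown, a cost function places essentially no restriction beyond feasibility on choice from one menu. They also show that a smooth cost function does restrict choice across menus, and they test a given cost using state-dependent choice data. This leaves the inverse problem open. Can variation in menus reveal the cost when neither it nor the payoffs are known?

I show that it can, even if the analyst never sees the state and does not know the state space. The data are ordinary choice frequencies over actions that carry only names.

The true model must meet three conditions. First, it is *rich*: the actions' payoffs are dense in an open connected subset, which may be small, of a space of dimension $n\geq2$ that contains the riskless payoffs. Second, it is *responsive*: an agent who may take either side of a fair bet gains from learning something. Third, information has a *positive marginal cost*. Mutual information satisfies the last two conditions. With finitely many states, so does every smooth, strictly convex, posterior separable cost.

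Theorem 1 is the main result. Consider any responsive rival model of dimension at most $n$ that fits the frequencies and does not give all actions the same payoff. The rival may have a different state space, prior, and cost, and it need not be rich. Then its dimension is exactly $n$ and its payoffs are an affine image of the true ones. After a change of origin and unit, it assigns the same welfare and the same information spending to every menu. Thus cardinal welfare is identified without a numeraire or lotteries.

Theorem 2 adds that payoffs are dense in the whole space and that noisy signals are feasible in both models. The joint distribution of payoffs is then identified. If the true model has $n$ states and the rival has at most $n$, the two coincide up to a relabeling of states, a unit, and a payoff term common to all actions.

Two results concern finite data. Proposition 2 returns to the setting of Lipnowski and Ravid with finitely many observed states. Under the conditions on costs above, two strictly monotone costs that are not proportional are separated by a finite data set, whatever payoffs one tries. Proposition 3 shows that finitely many noisy frequencies approximately determine payoffs and welfare within a bounded, uniformly responsive, and uniformly nontrivial class of rivals.

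The closest earlier result is due to Lin (2022), who identifies taste, prior, and information cost from choice frequencies without observing the realized state. His actions are acts, so the analyst knows the state space and the consequence of each action in each state. The same knowledge is used by Lu (2016) for exogenous information, and by de Oliveira et al. (2017) and de Oliveira and Mensch (2025) for preferences over menus. Dekel, Lipman, and Rustichini (2001) and Ergin and Sarver (2010) derive subjective states, but from preferences over menus of lotteries. All of these papers start with a linear structure on actions. Here that structure has to be recovered. Once it is, I obtain costs by the duality that de Oliveira et al. use.

A second literature uses state-dependent choice with known payoffs (Caplin and Dean 2015; Caplin et al. 2020; Denti 2022). A third uses observed covariates. It includes Allen and Rehbeck (2019) on perturbed utility, and Kristensen and Zhu (2026) and Wang (2026) on mutual information costs. Kristensen and Zhu allow unobserved heterogeneity across agents, which I do not.

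The proof draws on ordinal embedding, in which comparisons of Euclidean distances determine a dense configuration up to similarity (Kleindessner and von Luxburg 2014; Arias-Castro 2017). It also draws on the Mazur–Ulam theorem and its extensions (Mankiewicz 1972; Vogt 1973). In the present problem no distance is observed, and the two models' notions of distance are unknown and may differ.

## 2. Model

***Information and Its Cost.*** The description of learning follows Lipnowski and Ravid (2022). The state lies in a compact metric space $\Omega$ and has a full-support prior $\mu_0$. Write $m(h)=\int h\,d\mu_0$. An information policy is a distribution over posteriors with mean $\mu_0$. Its cost is given by a function $C$ with values in $[0,\infty]$. This function is convex, lower semicontinuous, monotone in the Blackwell order, and zero at no information.

A **rule** for $k$ actions is a tuple $s=(s_1,\dots,s_k)$ of nonnegative elements of $L^\infty(\mu_0)$ that sum to $\mathbf 1$. Action $i$ has **share** $\pi_i=m(s_i)$ and, if $\pi_i>0$, posterior $(s_i/\pi_i)\mu_0$. Let $\kappa(s)$ be the cost of the resulting information policy. Lipnowski and Ravid (Lemmas 1 and 2) show that $\kappa(s)$ is the least cost of inducing $s$, and that $\kappa$ is convex and weak\* lower semicontinuous. To **merge** $i$ into $j$ is to take $j$ whenever $s$ recommends $i$. Merging never raises $\kappa$.

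***Payoffs.*** Let $X$ be a set of actions. A **model** is a tuple $M=(\Omega,\mu_0,C,E,u)$. Here $E$ is a finite-dimensional subspace of $L^\infty(\mu_0)$ that contains $\mathbf 1$, with the supremum norm, and $u:X\to E$ assigns a payoff $u_a$ to each action. The **dimension** of the model is $\dim E$. The model is **nontrivial** if $u$ is not constant.

If $\Omega$ is finite, one can take $E=\mathbb R^\Omega$, and the dimension is the number of states. Alternatively, actions may be products with finitely many latent characteristics, and the state may describe what those characteristics are worth.

For $x_1,\dots,x_k\in E$, let
$$V(x_1,\dots,x_k)=\max_s\Big[\sum_i m(x_is_i)-\kappa(s)\Big].$$
A **menu** is a nonempty finite set $B\subseteq X$. Its **welfare** is $W(B)=V((u_a)_{a\in B})$.

***Data.*** The analyst observes the frequency $\rho(a,B)$ of each action $a$ in each menu $B$. A model **explains** $\rho$ if every menu has an optimal rule with these shares. Ties may be broken in any way. Throughout, $M$ is the true model and explains $\rho$. A **rival** is any model $M'$ that also explains $\rho$, and primes mark its components.

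***Assumptions.*** A model is **rich** if $\dim E\ge2$, $u$ is injective, and $u(X)$ is a dense subset of an open connected set $O\subseteq E$. For example, countably many payoffs drawn independently from a positive density on $O$ are almost surely distinct and dense.

**Assumption A1 (responsiveness).** $V(d,-d)>0$ for every nonzero $d\in E$.

**Assumption A2 (positive marginal cost).** For each $\varepsilon>0$ there is $\eta(\varepsilon)>0$ with the following property. Suppose a rule $s$ has finite cost, $\pi_i,\pi_j>0$, and some $h\in E$ with $\|h\|\le1$ satisfies
$$\left|\frac{m(hs_i)}{\pi_i}-\frac{m(hs_j)}{\pi_j}\right|\ge\varepsilon.$$
Then merging $i$ into $j$ lowers $\kappa$ by at least $\eta(\varepsilon)\min\{\pi_i,\pi_j\}$.

Assumption A1 has content only when $m(d)=0$. It holds if faint signals are cheap, in the sense that $\kappa(\tfrac12+tf,\tfrac12-tf)=o(t)$ for bounded $f$. To see this, take $f=\operatorname{sign}d$. Assumption A2 says that keeping two distinct beliefs apart costs an amount at least proportional to the probability of the rarer one.

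### Example Cost Functions

Suppose $C(p)=\int c\,dp$ is posterior separable. By convexity of $c$, merging actions with posteriors $\mu_i$ and $\mu_j$ saves at least
$$\min\{\pi_i,\pi_j\}\,\big[c(\mu_i)+c(\mu_j)-2c\big(\tfrac{\mu_i+\mu_j}2\big)\big].$$

**Example 1 (Mutual information).** On any state space, Pinsker's inequality bounds the bracket below by $\varepsilon^2/4$. Faint signals cost $O(t^2)$. Hence A1 and A2 hold.

**Example 2 (Posterior separable costs).** Let $\Omega$ be finite, and let $c$ be continuous, strictly convex, and differentiable at $\mu_0$, with $c(\mu_0)=0$. Compactness gives A2, and differentiability gives A1.

**Example 3 (Transformed costs).** Let $\psi$ be finite and convex, with $\psi(0)=0$ and $\psi'(0+)>0$. If $C$ is as in Example 1 or 2, then $\psi\circ C$ satisfies both assumptions.

## 3. Ranking Menus

I first record some properties of the value function. A rule $s$ defines linear functionals $g^s_i(h)=m(hs_i)$ on $E$, which encode its shares and its posterior means of payoffs. Let
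$$K(g)=\min\{\kappa(s):g^s=g\},$$
with value $\infty$ if there is no such rule.

**Lemma 1.** *Every model has the following properties.*

- *(P1) $V$ is finite and convex on each $E^k$. It depends only on the set $\{x_1,\dots,x_k\}$ and is nondecreasing in that set.*
- *(P2) $V(0)=0$ and $V(x_1+y,\dots,x_k+y)=V(x_1,\dots,x_k)+m(y)$.*
- *(P3) If the model explains $\rho$, then for each menu $B$, $V$ has a subgradient $g$ at $(u_a)_{a\in B}$ with $\|g_a\|\le g_a(\mathbf 1)=\rho(a,B)$ for all $a\in B$.*
- *(P4) $V$ and $K$ are convex conjugates. The subgradients of $V$ at $x$ are exactly the $g^s$ with $s$ optimal at $x$.*

*Properties (P1) and (P3) imply that $W(B\setminus\{a\})=W(B)$ whenever $\rho(a,B)=0$.*

The last statement lets welfare comparisons pass from one model to another. If adding $y$ to a menu drives $x$ out of use, then every rival agrees that replacing $x$ by $y$ is weakly beneficial. Unused actions are a familiar feature of rational inattention (Caplin, Dean, and Leahy 2019). Under A2, small improvements always produce them.

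**Lemma 2.** *Suppose A2 holds. Let $R\subset E$ be finite, possibly empty, and let $x,y\in E$ satisfy*
$$0<\|y-x\|<\varepsilon\eta(\varepsilon),\qquad V(R,y)-V(R,x)\ge\varepsilon\|y-x\|.$$
*Then every optimal rule for $(R,x,y)$ gives $x$ a zero share.*

An agent who used both $x$ and $y$ would hold noticeably different beliefs when taking them. Because the payoffs are close, the distinction would cost more than it is worth.

Chains of such replacements reveal the ranking of menus. Let $H=\{h\in E:m(h)=0\}$. A **cylinder** is a set
$$Z=\{z+v\mathbf 1:z\in D,\ v\in J\},$$
where $D\subseteq H$ is nonempty, open, and convex, and $J$ is a nonempty open interval.

**Proposition 1.** *Let $M$ be rich and satisfy A2, let $M'$ be any rival, and let $Z\subseteq O$ be a cylinder. If menus $B$ and $\tilde B$ have payoffs in $Z$ and $W(B)<W(\tilde B)\in J$, then $W'(B)\le W'(\tilde B)$.*

When $O=E$, the proposition covers all menus. The proof replaces one action by an improved copy of another, which then drops out. Repeating this step reduces a menu to a single action of nearly equal welfare. That action plays a role similar to the ignorance equivalent of Müller-Itten, Armenter, and Stangebye (2023).

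## 4. Knowing Frequencies Only: An Identification Result

Some changes to a model plainly leave behavior unchanged. One can add the same random variable to every payoff, or multiply payoffs and costs by the same positive number. The main theorem says that, apart from a linear change of coordinates for payoffs, these are the only changes available without raising the dimension.

**Theorem 1.** *Let $M$ be rich, have dimension $n$, and satisfy A1 and A2. Let $M'$ be a nontrivial rival that satisfies A1 and has dimension at most $n$. Then $M'$ has dimension $n$. Moreover, there are $\alpha>0$, $\lambda\in E'$, and a linear bijection $\Lambda:E\to E'$ with $\Lambda\mathbf 1=\mathbf 1$ and $m'\circ\Lambda=m$ such that:*

1. *$u'_a=\alpha\Lambda u_a+\lambda$ for every action $a$.*
2. *$W'(B)=\alpha W(B)+m'(\lambda)$ for every menu $B$.*
3. *In every menu, each optimal rule of either model can be paired with an optimal rule of the other, so that the pair $(s,s')$ satisfies $\kappa'(s')=\alpha\kappa(s)$ and $m'((\Lambda h)s'_a)=m(hs_a)$ for all $a$ and all $h\in E$.*

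By part 3, the models agree on what the agent spends on information and on what she expects each action to pay when she chooses. The proof of part 1 uses only menus with at most three actions.

The theorem also says that no nontrivial responsive rival has dimension below $n$. Applying this in both directions removes the dimension bound when the rival meets the same conditions as the true model.

**Corollary 1.** *Any two rich models that satisfy A1 and A2 and explain the same frequencies are related as in Theorem 1.*

For intuition, define the **option value** $N(d)=V(d/2,-d/2)$. By (P2),
$$V(x,y)=\tfrac12\big[m(x)+m(y)\big]+N(x-y).\tag{1}$$
Under A1, $N$ is convex, even, and positive away from zero, so it acts as a measure of distance between payoffs. Proposition 1 says that the rival ranks pairs of actions as the true model does. Among actions with the same mean, it must therefore preserve comparisons of distance. A reflection argument then makes the rival's payoffs an affine function of the true payoffs on each level set of the mean. The dimension bound is used here, to keep these level sets from bending.

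Next, adding a small zero-mean payoff to two actions with different means leaves the pair's welfare unchanged. This forces the affine maps on different level sets to have the same linear part. A given payoff difference then has the same option value at every level of welfare, in both models. Option value thus serves as a common unit, which makes welfare cardinal. Up to this point, only the sets of chosen actions have been used. The frequencies themselves locate the riskless direction $\mathbf 1$ and extend the conclusion to all menus.

## 5. Recovering the State

The map $\Lambda$ cannot be removed in general, because small stakes need not reveal the prior.

**Example 4.** There are two states, and $\xi$ is a random variable with mean zero and variance one. The cost of information is the variance of the posterior mean of $\xi$. Actions have payoffs $v_a+z_a\xi$ with $|z_a|<1/2$. Given shares $\pi$, the best posterior mean for action $a$ is $(z_a-\sum_b\pi_bz_b)/2$. Hence optimal shares maximize
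$$\sum_a\pi_av_a+\tfrac14\operatorname{Var}_\pi(z).$$
These posterior means lie in $(-1/2,1/2)$. They are feasible both for the prior $(1/2,1/2)$, where $\xi=\pm1$, and for the prior $(1/3,2/3)$, where $\xi\in\{\sqrt2,-1/\sqrt2\}$. The two models generate the same frequencies.

Large stakes remove this ambiguity, provided that the agent is able to learn.

**Assumption A3 (noisy signals are feasible).** $\kappa(s)<\infty$ whenever every $s_i$ is bounded away from zero.

Examples 1–3 satisfy A3.

**Theorem 2.** *In the setting of Theorem 1, suppose that $O=E$ and that both models satisfy A3.*

1. *For any actions $a_1,\dots,a_k$, the vector $((u'_{a_i}-\lambda)/\alpha)_{i\le k}$ has the same distribution under $\mu_0'$ as $(u_{a_i})_{i\le k}$ has under $\mu_0$.*
2. *$K'(g\circ\Lambda^{-1})=\alpha K(g)$ for every tuple $g$ of linear functionals on $E$.*
3. *Suppose $\Omega$ is finite, $E=\mathbb R^\Omega$, and $|\Omega'|\le|\Omega|$. Then, after relabeling states,*
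$$\Omega'=\Omega,\qquad\mu_0'=\mu_0,\qquad u'=\alpha u+\lambda,\qquad C'=\alpha C.$$

In part 3, the two models have the same optimal rules in every menu. So unconditional frequencies determine the model's predictions for state-dependent choice.

If the analyst does observe the state, small stakes suffice to identify payoffs.

**Corollary 2.** *In the setting of Theorem 1, suppose the models have the same finite state space and prior, with $E=E'=\mathbb R^\Omega$. Suppose each menu has an observed rule that is optimal in both. Then $\Lambda$ is the identity, and $\kappa'(s)=\alpha\kappa(s)$ for every observed rule $s$.*

## 6. Finite Data

Lipnowski and Ravid (2022) study data sets that list one rule for each of finitely many menus. They call a data set **consistent** with a cost if a single utility function makes all of its rules optimal. Their impossibility result says that one menu does almost nothing to distinguish costs with the same feasible rules. Finitely many menus do much more.

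**Proposition 2.** *Fix a finite $\Omega$ with $|\Omega|\ge2$, a prior, and $E=\mathbb R^\Omega$. Let $C$ and $C'$ be strictly Blackwell monotone and satisfy A1, and let $C$ satisfy A2 and A3. If $C'$ is not a positive multiple of $C$, then some data set on finitely many actions is consistent with $C$ but not with $C'$.*

The next result returns to unobserved states. It shows that Theorem 1 does not depend on observing infinitely many menus, or on observing zero frequencies exactly.

Fix two actions $a_0,a_1$, a number $\gamma>0$, and a function $\ell:(0,\infty)\to(0,\infty)$. Let $\mathcal M$ be the class of models with $n$ states, $E'=\mathbb R^n$, and payoffs in $[-1,1]$ that satisfy
$$\|u'_{a_0}-u'_{a_1}\|\ge\gamma,\qquad V'(d,-d)\ge\ell(\|d\|)\quad\text{for all }d\neq0.$$
Their priors and costs are otherwise unrestricted.

**Proposition 3.** *Let $M$ be as in Theorem 1. For every finite $X_0\subset X$ and $\varepsilon>0$, there are finitely many menus and a $\delta>0$ with the following property. Suppose $M'\in\mathcal M$ has optimal rules in these menus whose shares are within $\delta$ of $\rho$. Then some affine bijection $S:\mathbb R^n\to E$, some $\alpha>0$, and some $\beta$ satisfy*
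$$\|Su'_a-u_a\|\le\varepsilon,\qquad\left|\frac{W'(B)-\beta}{\alpha}-W(B)\right|\le\varepsilon$$
*for all $a\in X_0$ and all menus $B\subseteq X_0$.*

The proof is by compactness and gives no bound on the number of menus.

## 7. Discussion

***Positive Marginal Cost.*** Assumption A2 cannot be dropped. Take two equally likely states, $X=\mathbb R^2$, and free information. The model is rich and responsive. Cubing every payoff leaves choice unchanged, but it reverses the welfare ranking of the singleton menus $\{(0,3)\}$ and $\{(2,2)\}$. In this sense, the cost of attention is what makes welfare measurable.

Assumption A2 also excludes powers of mutual information with exponent above one. Such costs are allowed as rivals, but I do not prove identification when they are the true cost.

***Responsiveness.*** Assumption A1 cannot be dropped from the true model either. With finitely many states, add $\int\|\mu-\mu_0\|_1\,p(d\mu)$ to mutual information and let $O=(-1,1)^\Omega$. Assumption A2 holds, but learning never pays. The one-state model with payoffs $m(u_a)^3$ then explains the data.

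***Rivals of Higher Dimension.*** Theorem 1 identifies the responsive explanation of lowest dimension, and Corollary 1 covers rich rivals of any finite dimension that satisfy A1 and A2. For other rivals, I prove only the ordinal conclusion of Proposition 1.

***What the Analyst Must Know.*** The analyst must be able to recognize the same action in different menus. The action's payoff, the prior, and the cost must not change with the menu, and the prior must be the true distribution of the state. The results concern one agent or a population that shares one model.

## A. Proof Appendix

When $M$ is rich, I identify each action with its true payoff. Thus $X\subseteq O$, $W=V$ on menus, and the rival's payoffs form a map $T=u':X\to E'$. No regularity of $T$ is assumed. I write $W'(R,x)$ for $W'(R\cup\{x\})$ and set $V(\varnothing)=-\infty$.

I use the following facts about finite convex functions on Euclidean space (Rockafellar 1970). They are locally Lipschitz and differentiable almost everywhere. If $x^j$ converges to a point of differentiability, then subgradients at $x^j$ converge to the gradient. I also use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ has open image.

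### A.1. Section 3 Proofs

**Proof of Lemma 1.** The function $V$ is a finite maximum value of affine functions, so it is convex. An added action can be left unused. Two actions with the same payoff can be merged without loss. This proves (P1). Property (P2) follows from $\sum_is_i=\mathbf 1$ and the zero cost of no information. If $s$ is optimal at $x$, then $g^s$ is a subgradient at $x$, and $|m(hs_i)|\le\|h\|m(s_i)$. This proves (P3).

The map $s\mapsto g^s$ is linear and weak\* continuous, and the sublevel sets of $\kappa$ are weak\* compact. Hence the minimum defining $K$ is attained, and $K$ is proper, convex, and lower semicontinuous. By definition, $V$ is its conjugate. Conjugate duality gives (P4).

Finally, suppose $\rho(a,B)=0$, so that $g_a=0$ in (P3). By the subgradient inequality, replacing $u_a$ with another payoff from the menu does not lower $V$. Property (P1) then gives $W(B\setminus\{a\})=W(B)$. ∎

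**Proof of Lemma 2.** Let $t=\|y-x\|$ and $h=(y-x)/t$, and let $s$ be optimal for $(R,x,y)$. Merging $y$ into $x$ shows that
$$V(R,x)\ge V(R,x,y)-t\,m(hs_y)\ge V(R,y)-t\,m(hs_y).$$
Hence $m(hs_y)\ge\varepsilon$. It follows that $\pi_y\ge\varepsilon$ and $m(hs_y)/\pi_y\ge\varepsilon$.

Merging $x$ into $y$ changes the objective by $t\,m(hs_x)$ plus the cost saved. This sum cannot be positive, so $m(hs_x)\le0$. If $\pi_x>0$, then A2 applies, and the cost saved is at least
$$\eta(\varepsilon)\min\{\pi_x,\pi_y\}\ge\eta(\varepsilon)\,\varepsilon\,\pi_x>t\pi_x\ge-t\,m(hs_x).$$
The merger is then strictly profitable, a contradiction. ∎

Together with Lemma 1, this has the following consequence for every rival:

> **(D)** If $R\cup\{x,y\}\subset X$ satisfies the inequalities of Lemma 2, then $W'(R,x)\le W'(R,y)$.

The claim is immediate if $x\in R$. Otherwise $x$ has zero frequency in $R\cup\{x,y\}$, so $W'(R,x)\le W'(R,x,y)=W'(R,y)$.

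**Lemma 3.** *In the setting of Proposition 1, let $R\subset X$ be finite, possibly empty, and let $x,y\in X\cap Z$. If $V(R)<V(R,x)<V(R,y)\in J$, then $W'(R,x)\le W'(R,y)$.*

**Proof.** Let $f(p)=V(R,p)$. For each $p\in E$, the convex function $\tau\mapsto f(p+\tau\mathbf 1)$ tends to $V(R)$ as $\tau\to-\infty$ and to $\infty$ as $\tau\to\infty$. So it is nondecreasing and takes each value above $V(R)$ exactly once.

Put $p_t=(1-t)x+ty$ and $w_t=(1-t)f(x)+tf(y)$. On an open interval containing $[0,1]$ we have $w_t>V(R)$. There we can define $\tau(t)$ by
$$f(p_t+\tau(t)\mathbf 1)=w_t.$$
The hypograph of $\tau$ is the convex set $\{(t,r):f(p_t+r\mathbf 1)\le w_t\}$. Thus $\tau$ is concave, and hence Lipschitz on $[0,1]$. It vanishes at $0$ and $1$, so it is nonnegative between them.

The path $q_t=p_t+\tau(t)\mathbf 1$ joins $x$ to $y$. It stays in $Z$, because it has the same $H$-component as $p_t$ and
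$$m(p_t)\le m(q_t)\le f(q_t)\le f(y)\in J.$$
The path is Lipschitz, and $f$ rises along it at a constant positive rate. So for a small $\varepsilon$ and a fine enough partition of $[0,1]$, consecutive points satisfy the inequalities of Lemma 2 strictly. They still do so after the intermediate points are moved slightly into $X$. Now apply (D) to each step. ∎

**Proof of Proposition 1.** Say that $z$ *dominates* $y$ if $z-y\ge\delta\mathbf 1$ for some $\delta>0$. Then $y$ has zero frequency in any menu containing both, so removing it changes neither $V$ nor $W'$.

Suppose $y\in Z$ and $V(R,y)\le v_1<v_2\in J$. Then some $z\in X\cap Z$ dominates $y$ and has $v_1<V(R,z)<v_2$. To find it, add a positive constant to $y$ until the value reaches $(v_1+v_2)/2$. The resulting payoff has mean below $v_2$, so it lies in $Z$. Then perturb it into $X$.

I claim that for every menu $B\subset Z$ with $V(B)\in J$, and every $c\in X\cap Z$:

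- (a) if $V(B)<m(c)$, then $W'(B)\le W'(c)$;
- (b) if $V(B)>m(c)$, then $W'(B)\ge W'(c)$.

The proof is by induction on $|B|$. For singletons, apply Lemma 3 with $R=\varnothing$. Otherwise write $B=R\cup\{x\}$ with $x\notin R$, and pick $y\in R$.

For (a), choose $\hat x$ dominating $x$ and $z$ dominating $y$, both in $X\cap Z$, such that
$$V(B)<V(R,\hat x)<V(R,z)<m(c).$$
Dominance, Lemma 3, and the induction hypothesis give
$$W'(B)\le W'(B,\hat x)=W'(R,\hat x)\le W'(R,z)=W'(R\setminus\{y\},z)\le W'(c).$$

For (b), if $V(R)=V(B)$, apply the induction hypothesis to $R$ and use (P1). Otherwise choose $z\in X\cap Z$ dominating $y$ with
$$\max\{V(R),m(c)\}<V(R,z)<V(B).$$
Then $W'(B)\ge W'(R,z)=W'(R\setminus\{y\},z)\ge W'(c)$.

The proposition follows by choosing $c\in X\cap Z$ with $V(B)<m(c)<V(\tilde B)$. ∎

### A.2. Section 4 Proofs

Call a real function $N$ on a finite-dimensional space a **size function** if it is convex, even, zero at the origin, and positive elsewhere. Such a function is continuous and strictly increasing along rays from the origin. Its sublevel sets are compact and shrink to $\{0\}$ as the level falls to zero. Under A1, the option value is a size function.

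The next lemma is a local Mazur–Ulam theorem for size functions. Its reflection argument is that of Vogt (1973) and Väisälä (2003).

**Lemma 4.** *Let $N$ and $N'$ be size functions on spaces $Y$ and $Y'$, with $\dim Y'\le\dim Y$. Let $U\subseteq Y$ be nonempty and open, with $N\le\bar r$ on $U-U$. Let $\psi$ be continuous and strictly increasing on $[0,\bar r]$, with $\psi(0)=0$. Suppose $F:U\to Y'$ satisfies*
$$N'(Fz-F\tilde z)=\psi(N(z-\tilde z))\quad\text{for all }z,\tilde z\in U.$$
*Then $\dim Y'=\dim Y$, and near each point of $U$ the map $F$ agrees with an affine bijection.*

**Proof.** The map $F$ is continuous and injective. By invariance of domain, the dimensions are equal and $F(U)$ is open.

Fix a point of $U$. Choose a small $r>0$, and then a small ball $U_0$ around the point, so that $N\le r$ on $U_0-U_0$ and every $z\in U_0$ satisfies
$$z+\{N\le r\}\subset U,\qquad Fz+\{N'\le\psi(r)\}\subset F(U).$$
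For $z,\tilde z\in U_0$, define
$$Q=\{p:N(p-z)\le r,\ N(p-\tilde z)\le r\},$$
$$Q'=\{p':N'(p'-Fz)\le\psi(r),\ N'(p'-F\tilde z)\le\psi(r)\}.$$
The inclusions above ensure that $F$ maps $Q$ bijectively onto $Q'$. The set $Q$ contains $c=(z+\tilde z)/2$ and is invariant under the reflection $\sigma p=2c-p$. Likewise, $Q'$ is invariant under $\sigma'p'=Fz+F\tilde z-p'$.

Let $\Gamma$ be the group of bijections $G$ of $Q$ with $N(Gp-Gq)=N(p-q)$ for all $p,q\in Q$. It contains $\sigma$. Put $\theta=\sup_{G\in\Gamma}N(Gc-c)$, which is finite. For each $G\in\Gamma$,
$$\theta\ge N(G^{-1}\sigma Gc-c)=N(\sigma Gc-Gc)=N(2(c-Gc))\ge2N(Gc-c).$$
Hence $\theta\ge2\theta$, so every element of $\Gamma$ fixes $c$.

Since $F^{-1}\sigma'F\in\Gamma$, we obtain $\sigma'Fc=Fc$. That is, $Fc=(Fz+F\tilde z)/2$. Thus $F$ is continuous and preserves midpoints on $U_0$, so it is affine there. Its linear part is injective, and hence bijective. ∎

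**Lemma 5.** *In the setting of Theorem 1, let $Z\subseteq O$ be a cylinder. On $X\cap Z$, either $T$ is constant or it agrees with an affine bijection from $E$ to $E'$. In the second case, there are $\alpha>0$ and $\beta$ such that this bijection satisfies*
$$V'(Tx,Ty)=\alpha V(x,y)+\beta\quad\text{for all }x,y\in Z\text{ with }V(x,y)\in J.$$

**Proof.** Fix $z_0\in D$ and a nonzero $h_0\in H$ with $z_0+h_0\in D$. Put $r_0=N(h_0)>0$.

*Step 1: $T$ extends continuously to $Z$.* For $v\in J$, define
$$\varphi^-(v)=\sup\{m'(Tc):c\in X\cap Z,\ m(c)<v\},$$
$$\varphi^+(v)=\inf\{m'(Tc):c\in X\cap Z,\ m(c)>v\}.$$
By Proposition 1, these are finite, and $\varphi^-(v)\le\varphi^+(v)\le\varphi^-(w)$ for $v<w$. The function $\varphi^-$ is lower semicontinuous and $\varphi^+$ is upper semicontinuous. Proposition 1 also gives
$$\varphi^-(V(x,y))\le V'(Tx,Ty)\le\varphi^+(V(x,y))\tag{2}$$
for all $x,y\in X\cap Z$ with $V(x,y)\in J$, including $x=y$.

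Call $v$ *regular* if $\varphi^-(v)=\varphi^+(v)$, and denote the common value by $\varphi(v)$. All but countably many $v$ are regular. Let $Z^*$ be the set of points of $Z$ with a regular mean.

Suppose $x_j\in X\cap Z$ converges to $x\in Z^*$. By (2), both $V'(Tx_j,Tx_l)$ and $m'(Tx_j)$ tend to $\varphi(m(x))$ as $j,l\to\infty$. By (1) for the rival, $N'(Tx_j-Tx_l)\to0$. So $(Tx_j)$ is Cauchy. Thus $T$ has a limit at every point of $Z^*$, and these limits define a continuous map on $Z^*$, still denoted $T$. By semicontinuity, (2) holds for $x,y\in Z^*$ with $V(x,y)\in J$.

Now fix a regular $v$. For $w\in(v,v+r_0)\cap J$, let $t(w)\in(0,1)$ solve $v+N(th_0)=w$. By (1), the pair $z_0+v\mathbf 1$ and $z_0+t(w)h_0+v\mathbf 1$ has value $w$. Both points lie in $Z^*$. The rival value of their images is a continuous function $G(w)$, and (2) gives $\varphi^-(w)\le G(w)\le\varphi^+(w)$. For $w_1<w<w_2$ in the interval,
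$$G(w_1)\le\varphi^-(w)\le\varphi^+(w)\le G(w_2).$$
Letting $w_1,w_2\to w$ shows that $w$ is regular.

These intervals cover $J$, so $Z^*=Z$. Hence $\varphi$ is continuous and nondecreasing on $J$, and
$$V'(Tx,Ty)=\varphi(V(x,y))\quad\text{for }x,y\in Z\text{ with }V(x,y)\in J.\tag{3}$$
Taking $x=y$ shows that we can write $T(z+v\mathbf 1)=F_vz+\varphi(v)\mathbf 1$, where $F_v$ maps $D$ into $H'=\{h\in E':m'(h)=0\}$. By (1) and (3),
$$N'(F_vz-F_v\tilde z)=\varphi(v+N(z-\tilde z))-\varphi(v)\tag{4}$$
whenever $v+N(z-\tilde z)\in J$.

*Step 2: unless $T$ is constant, each $F_v$ is the restriction of an affine bijection.* Suppose $\varphi$ is constant on a nondegenerate interval with left endpoint $v\in J$. By (4), $F_v$ is locally constant, and hence constant on $D$. Applying (4) to $z_0$ and $z_0+th_0$ shows that $\varphi$ is constant on $[v,v+r_0]\cap J$. Repeating the argument from $v+r_0/2$, and so on, shows that $\varphi$ is constant on $[v,\infty)\cap J$.

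So there is a $v^*\in[\inf J,\sup J]$ such that $\varphi$ is strictly increasing below $v^*$ and constant above it. If $v^*=\inf J$, then (1) and (3) give $N'(Tx-Ty)=0$ for nearby $x$ and $y$. In that case $T$ is constant on $Z$.

Assume from now on that $v^*>\inf J$. For $v<v^*$, apply Lemma 4 on small balls in $D$, with $\psi(r)=\varphi(v+r)-\varphi(v)$. It gives $\dim H'=\dim H$. Because $D$ is connected, it also gives
$$F_vz=L_vz+b_v\quad\text{on }D,$$
with $L_v$ invertible. Then $N'(tL_vh_0)$ is strictly increasing in $t\geq0$. By (4), $\varphi$ is strictly increasing on $[v,v+r_0]\cap J$. Since this holds for every $v<v^*$ in $J$, we must have $v^*=\sup J$.

*Step 3: $L_v$ does not depend on $v$.* Fix $v\in J$. Choose an open ball $U\subseteq D$ around $z_0$ such that $V(z+v\mathbf 1,z_0+w\mathbf 1)\in J$ for all $z\in U$ and all $w$ near $v$. By (P2), this value is unchanged when the same $h\in H$ is added to both payoffs. So (1) and (3) imply, for all sufficiently small $h\in H$,
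$$N'\big(y+(L_v-L_w)h+\Delta\mathbf 1\big)=N'(y+\Delta\mathbf 1),\tag{5}$$
where $y=F_vz-F_wz_0$ and $\Delta=\varphi(v)-\varphi(w)$.

The set $F_v(U)$ is open in $H'$, and $F_wz_0\to F_vz_0$ as $w\to v$. Hence there is an $r>0$ such that, for all $w$ near $v$, every $y\in H'$ with $\|y\|\le r$ arises from some $z\in U$.

Suppose $L_w\ne L_v$ for such a $w$. Choose $e$ in the range of $L_v-L_w$ with $\|e\|=r$. By (5), the function $t\mapsto N'(te+\Delta\mathbf 1)$ is locally constant on $[0,1]$. Therefore
$$N'(e+\Delta\mathbf 1)=N'(\Delta\mathbf 1).$$
As $w\to v$, the right side tends to zero. The left side stays bounded away from zero, because $\|e+\Delta\mathbf 1\|\ge r-|\Delta|$. So $L_w=L_v$ for all $w$ close enough to $v$. Since $J$ is connected, all the $L_v$ equal one map $L_0$.

*Step 4: $\varphi$ and $T$ are affine.* Equation (4) now gives
$$\varphi(v+N(th_0))-\varphi(v)=N'(tL_0h_0)$$
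for $t\in[0,1]$, whenever both arguments of $\varphi$ lie in $J$. So for each $r\in[0,r_0]$, the increment $\varphi(v+r)-\varphi(v)$ does not depend on $v$. As $\varphi$ is continuous and strictly increasing, $\varphi(v)=\alpha v+\beta$ with $\alpha>0$.

By (1) and (3), $N'(Tx-Ty)=\alpha N(x-y)$ on a small ball around each point of $Z$. Lemma 4, now applied to $E$ and $E'$, shows that $T$ agrees locally with an affine bijection. Since $Z$ is connected, it agrees with a single one. ∎

**Proof of Theorem 1.** Every point of $O$ lies in a cylinder contained in $O$. Lemma 5 assigns an affine map, possibly constant, to each such cylinder. The maps of two overlapping cylinders agree on a dense subset of the overlap, so they are equal. Because $O$ is connected, a single affine map $Tx=Lx+\lambda$ describes the rival's payoffs on all of $X$. The rival is nontrivial, so $L$ is a bijection and $\dim E'=n$.

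Take $\alpha$ and $\beta$ from any one cylinder. Then $m'(Lx+\lambda)=\alpha m(x)+\beta$ on an open set. Hence $m'\circ L=\alpha m$ and $\beta=m'(\lambda)$.

Define the convex function $\tilde V(x_1,\dots,x_k)=V'(Tx_1,\dots,Tx_k)$ on $E^k$, and put $e=L^{-1}\mathbf 1$. Call $x\in O^k$ *smooth* if both $V$ and $\tilde V$ are differentiable there. Almost every point is smooth. At a smooth point, let $g_i$ and $\tilde g_i$ be the derivatives of $V$ and $\tilde V$ with respect to $x_i$. Approximate $x$ by tuples of distinct points of $X$, apply (P3) to both models, and pass to the limit. This gives
$$g_i(\mathbf 1)=\tilde g_i(e),\qquad\|g_i\|\le g_i(\mathbf 1),\qquad\|\tilde g_i\circ L^{-1}\|\le\tilde g_i(e).\tag{6}$$

*The riskless direction.* I use the following observation.

> **(S)** Let $k=2$ and $x_0\in O$. If $g_1(w)=0$ at almost every point near $(x_0,x_0)$, then $w=0$.

Indeed, $V$ is then constant in the direction $(w,0)$ near that point. By (1), for small $t$,
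$$2N(tw)=V(x_0+tw,x_0)+V(x_0-tw,x_0)-2V(x_0,x_0)=0,$$
and A1 gives $w=0$.

By Lemma 5, $\tilde V=\alpha V+\beta$ near a diagonal point of $O^2$. So $\tilde g_1=\alpha g_1$ at smooth points there, and (6) gives $g_1(\mathbf 1-\alpha e)=0$. By (S), $e=\mathbf 1/\alpha$. Thus $\Lambda=L/\alpha$ satisfies $\Lambda\mathbf 1=\mathbf 1$ and $m'\circ\Lambda=m$. This proves part 1.

*Welfare.* Fix $k$, a smooth $x\in O^k$, and an index $i$. Suppose $g_i(h)>0$, and let $x^t$ be $x$ with $x_i$ replaced by $x_i+th$. By convexity, $V(x^t)-V(x)\ge tg_i(h)$. So with $\varepsilon=g_i(h)/(2\|h\|)$ and small $t>0$, the inequalities of Lemma 2 hold strictly for this replacement. Approximating by points of $X$ and using (D) gives $\tilde V(x^t)\ge\tilde V(x)$. We have shown that
$$g_i(h)>0\quad\text{implies}\quad\tilde g_i(h)\ge0.$$

If $g_i\ne0$, it follows that $\tilde g_i=\theta g_i$ for some scalar $\theta$. By (6), $g_i(\mathbf 1)>0$ and $g_i(\mathbf 1)=\theta g_i(\mathbf 1)/\alpha$, so $\theta=\alpha$. If $g_i=0$, then (6) gives $\tilde g_i=0$. In either case $\tilde g_i=\alpha g_i$.

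The locally Lipschitz function $\tilde V-\alpha V$ therefore has zero gradient almost everywhere on the connected open set $O^k$. So it is constant there. Evaluating it on the diagonal yields
$$\tilde V=\alpha V+m'(\lambda)\quad\text{on }O^k.\tag{7}$$
This proves part 2.

*Optimal rules.* By (7), $\partial\tilde V=\alpha\,\partial V$ on $O^k$. By (P4), each optimal rule of either model can be paired with one of the other so that $g^{s'}_a\circ L=\alpha g^s_a$ for all $a$. This is the identity $m'((\Lambda h)s'_a)=m(hs_a)$. It implies
$$\sum_am'(u'_as'_a)=\alpha\sum_am(u_as_a)+m'(\lambda).$$
Subtracting (7) gives $\kappa'(s')=\alpha\kappa(s)$. This proves part 3. ∎

**Remark.** The proofs of Proposition 1 and of parts 1 and 2 of Theorem 1 use only the following facts about the rival: (P1)–(P3), A1, nontriviality, the dimension bound, and that $m'$ is linear with $m'(\mathbf 1)=1$.

### A.3. Section 5 Proofs

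**Proof of Theorem 2.** Since $O=E$, equation (7) and (P2) give
$$V'(\alpha\Lambda x_1,\dots,\alpha\Lambda x_k)=\alpha V(x_1,\dots,x_k)\quad\text{on }E^k.\tag{8}$$

*Part 1.* Let $d\in E$, $f=\operatorname{sign}d$, and $0<r<1/2$. For $t>0$,
$$2rt\,m(|d|)-\kappa(\tfrac12+rf,\tfrac12-rf)\le V(td,-td)\le t\,m(|d|).$$
By A3, the cost on the left is finite. Letting $t\to\infty$ and then $r\to1/2$ shows that $V(td,-td)/t\to m(|d|)$. The same holds in the rival. So (8) gives $m'(|\Lambda d|)=m(|d|)$ for all $d\in E$.

Because $\Lambda\mathbf 1=\mathbf 1$, it follows that $m'(|\Lambda d-v\mathbf 1|)=m(|d-v\mathbf 1|)$ for every real $v$. The right derivative of the right side in $v$ is $2\mu_0(d\le v)-1$, and similarly for the left side. Hence $d$ and $\Lambda d$ have the same distribution. Apply this to all linear combinations of $u_{a_1},\dots,u_{a_k}$. The two vectors in part 1 then have the same characteristic function, and hence the same distribution.

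*Part 2.* By (P4) and (8),
$$K'(g\circ\Lambda^{-1})=\sup_{x\in E^k}\Big[\sum_ig_i(\alpha x_i)-\alpha V(x)\Big]=\alpha K(g).$$

*Part 3.* By the argument for part 1, $(\Lambda\mathbf 1_\omega)_{\omega\in\Omega}$ has the same joint distribution as $(\mathbf 1_\omega)_{\omega\in\Omega}$. So these functions are the indicators of a partition of $\Omega'$ into cells with probabilities $\mu_0(\omega)>0$. Since $|\Omega'|\le|\Omega|$, the cells are singletons. After relabeling, the state spaces and priors agree and $\Lambda$ is the identity.

When $E=\mathbb R^\Omega$, a rule is determined by $g^s$. So part 2 gives $\kappa'=\alpha\kappa$, and thus $C'=\alpha C$ on finitely supported policies. Given any policy $p$, pool its posteriors within the cells of ever finer finite partitions of the simplex. This gives finitely supported policies $p_j\to p$, each less informative than $p$. By monotonicity and lower semicontinuity, $C(p_j)\to C(p)$, and likewise for $C'$. Hence $C'=\alpha C$. ∎

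Assumption A3 was not used in part 2 or in the last paragraph.

**Proof of Corollary 2.** An observed rule $s$ gives the same subgradient $g^s$ in both models. The limiting argument behind (6) therefore yields $\tilde g_i=g_i\circ L$ at smooth points. We also have $\tilde g_i=\alpha g_i$. So $g_1(\Lambda h-h)=0$ at all smooth points of $O^2$, and (S) gives $\Lambda h=h$ for every $h$.

For an observed rule $s$, the gross payoff in $M'$ is then $\alpha$ times the gross payoff in $M$, plus $m(\lambda)$. Subtracting (7) gives $\kappa'(s)=\alpha\kappa(s)$. ∎

### A.4. Section 6 Proofs

**Proof of Proposition 2.** Let $X=E$, let $u$ be the identity, and fix a $C$-optimal rule for every menu. Suppose that every finite subcollection of these rules is consistent with $C'$. I show that $C'$ is a positive multiple of $C$.

Let $\Sigma$ be the open set of nonconstant $\sigma\in(0,1)^\Omega$, each identified with the binary rule $(\sigma,\mathbf 1-\sigma)$. By A3, $\kappa$ is finite on $\Sigma$, so it has a subgradient at each $\sigma\in\Sigma$. Hence $\sigma$ is optimal in some binary menu. Proposition 9 of Lipnowski and Ravid (2022) states that, under a strictly monotone cost, an optimal rule with linearly independent components is the only optimal rule. So every $\sigma\in\Sigma$ is among the fixed rules. By consistency, $\kappa'$ is finite on $\Sigma$. Its subdifferential in $\sigma$ is therefore nonempty and compact at each point of $\Sigma$.

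Let $G$ be the set of payoff differences for which all $C$-optimal binary rules lie in $\Sigma$. This set is nonempty and symmetric. It is open, because the set of optimal rules is upper hemicontinuous in payoffs. So $G$ generates $E$ as a group. For each $x\in E$, fix a finite chain from $0$ to $x$ whose steps lie in $G$.

Suppose payoffs $T$ with $T0=0$ make the rules along this chain optimal under $C'$. Each increment of $T$ along the chain then lies in one of the compact subdifferentials above. So $Tx$ lies in a nonempty compact set $Q_x$ that does not depend on $T$.

For any finite family of menus, consider the maps $T\in\prod_xQ_x$ that make its rules optimal under $C'$. This set is closed. It is also nonempty: add the chains of all actions in the family, use consistency, subtract $T0$, and choose the remaining coordinates arbitrarily. By Tychonoff's theorem, a single $T$ makes all the fixed rules optimal under $C'$.

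This $T$ is not constant, because $C'$ is strictly monotone and some fixed rules are informative. By Corollary 2, $\Lambda$ is the identity. Part 2 and the last paragraph of the proof of Theorem 2 then give $C'=\alpha C$. ∎

**Proof of Proposition 3.** The argument passes to a limit, as in Arias-Castro (2017). Suppose the claim fails. Then for each finite family of menus and each $\delta>0$, some model in $\mathcal M$ fits that family within $\delta$ but violates the conclusion. These models form a net, directed by enlarging the family and lowering $\delta$.

Their priors and payoffs are bounded. Their value functions vanish at the origin and are $1$-Lipschitz in the supremum norm. By Tychonoff's theorem, along a subnet the priors, payoffs, and value functions all converge pointwise. Call the limits $m'$, $u'$, and $V'$. By the common Lipschitz bound, the welfare of each menu converges as well.

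The limit satisfies (P1) and (P2). The bounds $\gamma$ and $\ell$ make it nontrivial and responsive. It also satisfies (P3). Indeed, each menu is eventually included in the family, the subgradients given by the fitted rules are bounded, and any cluster point is a subgradient of $V'$ with $\|g_a\|\le g_a(\mathbf 1)=\rho(a,B)$.

By the remark in Section A.2, parts 1 and 2 of Theorem 1 hold for the limit. So some $S$, $\alpha$, and $\beta$ make all the required errors zero in the limit. There are finitely many of these errors, so all are eventually below $\varepsilon$ along the subnet. This contradicts the choice of the net. ∎
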